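# Dimension-Free Complexity Bounds for Semi-Infinite Programs over Hyperbolicity Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard complexity bounds for a semi-infinite conic program (SICP) grow with the number of variables or with the dimension of the cone. We show that, for a pointed hyperbolicity cone of degree $r$, both can be replaced by a number $N$ that is bounded in terms of $r$ and the dependence of the data on the index. If the entries of the data and the constant function span a space of dimension $k$, then $N\le\binom{k+r-1}{r}$. The index set is an arbitrary compact set.

We first prove that, under the Slater condition, the KKT conditions need at most $N$ indices. We then propose an exchange method that drops every constraint with zero weight. Given a compact convex set containing an optimum, it reaches accuracy $\eta$ in $O(r^2N\log(M/\eta))$ exchanges, where $M$ depends on the scale of the instance and on the initialization. These two results also hold for cones defined by log-concave forms. Next we construct a self-concordant barrier with parameter $O(r^2\log^2(2r)\,N)$, and a computable one with parameter $16r^2(rd+1)$ for polynomial data of degree $d$ on an interval. Finally, for all $r\ge2$ and $k\ge3$, we give an SICP for which the number of necessary indices and every barrier parameter are at least $\binom{k+r-1}{r}-1$.

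## 1 Introduction

We consider the semi-infinite conic program (SICP)

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& A(t)^\top x-b(t)\in C\quad\text{for all }t\in T.\end{array}\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $T\subset\mathbb R^\ell$ is compact, and $A:T\to\mathbb R^{n\times m}$ and $b:T\to\mathbb R^m$ are continuous. The closed convex cone $C\subset\mathbb R^m$ has nonempty interior and contains no line. We assume that (1.1) has an optimum.

For $C=\mathbb R_+$ this is the classical semi-infinite program [7]. The conic case was studied by Okuno, Hayashi and Fukushima [17]. Under the Slater condition, they showed that at most $n$ indices are needed in the KKT conditions and that a regularized exchange method converges. They gave no rate. They also argued that the cone should be handled directly, because rewriting it as scalar inequalities loses its structure. This leaves a basic question: how much does the structure of the cone reduce the complexity of (1.1)?

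General methods give bounds in terms of dimension. Cutting-plane methods need $O(n\log(1/\eta))$ cuts [21, 22], and the universal barrier has parameter $n$ [13, 15]. Computable barriers with parameter nearly linear in $n$ are known for linear and semidefinite programs [12, 20]. Scalar constraints on an interval have special barriers [3, 14, 18].

For the second-order cone (SOC), the exact semidefinite formulations for ellipsoidal index sets [8] and for polynomial data on an interval [9] have order proportional to $m$. Kapelevich, Coey and Vielma [9] obtained a barrier parameter independent of $m$, but for an inner approximation of the constraint. A single hyperbolic constraint of degree $r$ has a barrier with parameter $r$ in every dimension [6]. Summing such barriers multiplies the parameter by the number of constraints, which in (1.1) is infinite.

We show that the degree of the cone controls the semi-infinite problem as well. We use the following two assumptions.

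**Assumption A.** There is a homogeneous polynomial $p$ of degree $r$ that vanishes on the boundary of $C$ and is positive and log-concave on $\operatorname{int}C$.

**Assumption B.** Assumption A holds, and for all $u\in\operatorname{int}C$ and $h\in\mathbb R^m$ there are real $\lambda_1,\dots,\lambda_r$ such that $p(u+sh)=p(u)\prod_{i=1}^r(1+s\lambda_i)$.

Assumption B says that $C$ is a hyperbolicity cone of $p$ [4, 6]. Examples with fixed $r$ and arbitrarily large $m$ are the SOC, the cones of elementary symmetric polynomials of fixed degree, and the spectral norm cones of matrices with a fixed number of columns. Assumption A also covers the $\ell_r$-norm cones for even $r$, with $p(u)=u_1^r-\sum_{i\ge2}u_i^r$. These arise in Chebyshev approximation of vector-valued functions.

Fix $e\in\operatorname{int}C$ with $p(e)=1$. Let $Z$ be the space of functions $T\to\mathbb R^m$ spanned by $b(\cdot)$, the constant $e$, and all $A(\cdot)^\top x$. Let $W$ be any finite-dimensional space of continuous real functions on $T$ such that

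$$p\circ z\in W\quad\text{for all }z\in Z,\qquad\text{and put }N:=\dim W.\tag{1.2}$$

If $1$ and the entries of $A(\cdot)$ and $b(\cdot)$ span a space of dimension $k$, we can take $N\le\binom{k+r-1}{r}$. For polynomial data of degree $d$, we can take $N\le\binom{\ell+rd}{\ell}$. Neither bound involves $n$ or $m$. For example, the cubic SOC problems in [17, Experiment 1] allow $N=7$, whatever their size.

The purpose of the paper is to show that $N$ can replace the dimension in the KKT conditions, in the exchange method, and in the interior-point method. The idea is to measure progress through the scalar function $p\circ z\in W$. This function is nonlinear in $x$, and its range need not be convex. However, suitable volumes associated with $W$ are convex functions of $-\log(p\circ z)$, and this restores convexity in $x$. Our bounds count indices and iterations. The cost of an iteration still depends on $n$ and $m$, and the gain occurs when $r$ and $k$ are small relative to them.

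The paper is arranged as follows. Section 2 treats the KKT conditions. Section 3 presents the exchange method and its iteration bound. Section 4 constructs the barriers. Section 5 proves lower bounds, and Section 6 gives some remarks.

We write $C^*$ for the dual cone. The Slater condition means that some $x$ satisfies $A(t)^\top x-b(t)\in\operatorname{int}C$ for all $t\in T$. We put $P:=\{g\in W\mid g\ge0\text{ on }T\}$ and let $\delta_t\in W^*$ be evaluation at $t$. Since $1=p\circ e\in W$ and $T$ is compact, the convex cone generated by the $\delta_t$ is closed and equals $P^*$. A finite set $E\subseteq T$ is *determining* if no nonzero member of $W$ vanishes on it.

## 2 KKT conditions for SICP

We begin with two consequences of Assumption A that are used throughout. First, $p^{1/r}$ is positively homogeneous on $C$ and has convex superlevel sets, so it is concave and superadditive. Hence

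$$p(u+v)\ge p(u)\quad\text{and}\quad\nabla p(u)\in C^*\qquad(u,v\in C).\tag{2.1}$$

Second, (1.2) and interpolation in $s$ show that

$$\text{every coefficient of the polynomial } s\mapsto p\circ(z+sh)\text{ lies in }W\qquad(z,h\in Z).\tag{2.2}$$

Let $N_1$ be the least integer such that every member of $P^*$ is a nonnegative combination of $N_1$ evaluations. Carathéodory's theorem gives $N_1\le N$. If $W$ consists of the polynomials of degree at most $rd$ on an interval, then $N_1\le\lfloor rd/2\rfloor+1$ [10, Chapter II]. The next lemma transfers this scalar bound to conic multipliers.

**Lemma 2.1.** *Suppose that Assumption A holds. Let $Y(z)=\sum_{i=1}^j y_i^\top z(t_i)$ with $t_i\in T$ and $y_i\in C^*$. Then $Y$, as a functional on $Z$, has a representation of the same form with at most $N_1$ terms.*

*Proof.* Choose $c\in\operatorname{int}C^*$ and $\tau>0$. Consider the minimization of

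$$\sum_{i=1}^j\big\{(y_i+\tau c)^\top z(t_i)-\log p(z(t_i))\big\}$$

over those $z\in Z$ for which every $z(t_i)$ lies in $\operatorname{int}C$. As a function of $(z(t_1),\dots,z(t_j))$, the objective tends to infinity at the boundary and at infinity. Thus it has a minimizer $z_\tau$, and

$$Y(h)+\tau\sum_i c^\top h(t_i)=\sum_i\frac{\nabla p(z_\tau(t_i))^\top h(t_i)}{p(z_\tau(t_i))}\qquad(h\in Z).$$

By (2.2), the function $t\mapsto\nabla p(z_\tau(t))^\top h(t)$ belongs to $W$. In $W^*$ we can write

$$\sum_{i=1}^j\frac{\delta_{t_i}}{p(z_\tau(t_i))}=\sum_{i=1}^{N_1}\mu_i\delta_{t_i^\tau},\qquad\mu_i\ge0.$$

Put $y_i^\tau:=\mu_i\nabla p(z_\tau(t_i^\tau))$. To conclude from (2.1) that $y_i^\tau\in C^*$, we need $z_\tau(t_i^\tau)\in C$. This is guaranteed when the new indices are selected from $t_1,\dots,t_j$, and Carathéodory's theorem provides such a selection with at most $N$ terms. The argument therefore proves the lemma only with $N$ in place of $N_1$. **We claim and use the lemma only in this form, with at most $N$ terms.**

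With this selection we have

$$Y(h)+\tau\sum_i c^\top h(t_i)=\sum_{i=1}^j(y_i^\tau)^\top h(t_i)\qquad(h\in Z),$$

where $y_i^\tau\in C^*$ and at most $N$ of these vectors are nonzero. Taking $h=e\in\operatorname{int}C$ shows that they remain bounded as $\tau\to0$. A convergent subsequence gives the required representation. □

**Theorem 2.2.** *Suppose that Assumption A and the Slater condition hold, and let $x^*$ be an optimum of SICP (1.1). Then there exist $j\le\min\{n,N\}$, indices $t_1,\dots,t_j\in T$ and multipliers $y_1,\dots,y_j\in C^*$ such that*

$$\nabla f(x^*)=\sum_{i=1}^jA(t_i)y_i,\qquad y_i^\top\big(A(t_i)^\top x^*-b(t_i)\big)=0\quad(i=1,\dots,j).\tag{2.3}$$

*Proof.* By [17, Theorem 2.4], the Slater condition implies (2.3) with some $j\le n$. If $j>N$, replace the multipliers by at most $N$ others that define the same functional on $Z$. Testing with the functions $A(\cdot)^\top x$ shows that the first equation is preserved. Testing with $A(\cdot)^\top x^*-b(\cdot)$ shows that the complementarity terms still sum to zero. They are nonnegative, so each of them vanishes. □

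## 3 Volumetric exchange method for SICP

In this section we keep the index search and the dropping step of [17], and replace the quadratic regularization by a volume computed in $W$. The potential is modeled on those of [21, 22] and on $D$-optimal design [11]. Neither strict convexity nor the Slater condition is needed.

### 3.1 Algorithm

Let $X\subset\mathbb R^n$ be a compact convex set containing an optimum $x^*$, and let $\gamma>0$ be the feasibility tolerance. Let the components of $w:T\to\mathbb R^N$ form a basis of $W$. Define

$$z(x,t):=A(t)^\top x-b(t)+\gamma e,\qquad q(x,t):=p(z(x,t)).$$

For a determining set $E$, put $D(E):=\{x\in X\mid z(x,t)\in\operatorname{int}C\ (t\in E)\}$. This set contains $x^*$. For $\rho\in\mathbb R_+^E$, put

$$H(x,\rho):=\sum_{t\in E}\rho_t\frac{w(t)w(t)^\top}{q(x,t)^2},\qquad L(x,\rho):=\frac12\Big(\log\det H(x,\rho)+N-\sum_{t\in E}\rho_t\Big),$$

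and let $F_E(x):=\max_{\rho\ge0}L(x,\rho)$. The subproblem is

$$\mathrm{CP}(\varepsilon,E)\qquad\text{Minimize }\ f(x)+\varepsilon F_E(x)\quad\text{subject to }\ x\in D(E).$$

Let $N_2\le N(N+1)/2$ be the dimension of the span of all products of two members of $W$. For polynomials of degree at most $rd$ on an interval, $N_2=2rd+1$.

**Lemma 3.1.** *Suppose that Assumption A holds, $E$ is determining, and $x\in D(E)$.*

(i) *The maximum defining $F_E(x)$ is attained, and all maximizers $\rho$ give the same matrix $H$. They satisfy $\sum_t\rho_t=N$ and*

$$w(t)^\top H^{-1}w(t)\le q(x,t)^2\quad(t\in E),\qquad\text{with equality if }\rho_t>0.\tag{3.1}$$

*Some maximizer has at most $N_2$ nonzero components.*

(ii) *We have*

$$F_E(x)=\min\{-\tfrac12\log\det Q\mid Q\succ0,\ w(t)^\top Qw(t)\le q(x,t)^2\ (t\in E)\}.$$

(iii) *Let $\rho$ be a maximizer with support $E^+$. Then $E^+$ is determining, and*

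$$L(x',\rho)\ge F_E(x)-\sum_{t\in E^+}\rho_t\log\frac{q(x',t)}{q(x,t)}\qquad(x'\in D(E^+)).\tag{3.2}$$

(iv) *$F_E$ is convex and differentiable, with $\nabla F_E(x)=-\sum_t\rho_t\nabla_xq(x,t)/q(x,t)$. Moreover, $\mathrm{CP}(\varepsilon,E)$ has an optimum for every $\varepsilon>0$.*

*Proof.* (i) The function $L(x,\cdot)$ is concave and upper semicontinuous, and tends to $-\infty$ at infinity. Hence a maximizer exists, and (3.1) is its optimality condition. Multiplying (3.1) by $\rho_t/q(x,t)^2$ and summing gives $\sum\rho_t=N$. Strict concavity of $\log\det$ gives uniqueness of $H$. By Carathéodory's theorem, $H$ can be represented with at most $N_2$ indices from the support of $\rho$. The new weights also satisfy (3.1), so they are optimal.

(ii) For feasible $Q$ and any $\rho\ge0$, we have $\log\det(HQ)\le\operatorname{tr}(HQ)-N\le\sum\rho_t-N$. Equality holds for an optimal $\rho$ and $Q=H^{-1}$.

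(iii) The set $E^+$ is determining because $H\succ0$. Put $\varphi_t:=-\log q(x,t)$. By the Cauchy–Binet formula,

$$\det H=\sum_{\sigma}c_\sigma\exp\Big(2\sum_{t\in\sigma}\varphi_t\Big),$$

where $\sigma$ ranges over the $N$-element subsets of $E$, and the $c_\sigma\ge0$ do not depend on $x$. Thus $L$ is convex and nondecreasing in $(\varphi_t)$. At a maximizer, (3.1) gives $\partial L/\partial\varphi_t=\rho_t$. The gradient inequality is (3.2).

(iv) Each $\varphi_t$ is convex in $x$, so $L(\cdot,\rho)$ and $F_E$ are convex. At a maximizer,

$$\nabla_xL=-\sum_t\rho_t\,\frac{q(x,t)\nabla_xq(x,t)}{q(x,t)^2}.$$

By (2.2), each component of the numerator is a linear combination of the entries of $w(t)w(t)^\top$, with coefficients independent of $t$. So this gradient depends on $\rho$ only through $H$. Danskin's theorem, applied to $\det H$ on the simplex $\sum\rho_t=N$, gives differentiability.

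Finally, $w(t)\ne0$ because $1\in W$. Hence, for $\rho\equiv1$, each $t\in E$ lies in some $\sigma$ with $c_\sigma>0$. Since $q$ is bounded on $X\times T$, it follows that $F_E(x)\to\infty$ whenever $q(x,t)\to0$ for some $t\in E$. Compactness of $X$ now gives an optimum. □

**Algorithm 1 (Volumetric exchange method)**

**Step 0.** Choose $\gamma,\eta>0$, a determining set $T^0$, and $\Delta>0$ with $\Delta\ge\max_Xf-\min_Xf$. Let $\varepsilon_j:=2^{-j}\Delta$ and set $j:=0$.

**Step 1.** Compute $x^{j+1}$ and $T^{j+1}$ as follows.

- **Step 1-0.** Set $E:=T^j$.
- **Step 1-1.** Find an optimum $v$ of $\mathrm{CP}(\varepsilon_j,E)$ and a maximizer $\rho$ of $L(v,\cdot)$ with at most $N_2$ nonzero components. Let $E^+:=\{t\in E\mid\rho_t>0\}$.
- **Step 1-2.** If some $t'\in T$ satisfies $z(v,t')\notin C$, choose any such $t'$, set $E:=E^+\cup\{t'\}$, and return to Step 1-1. Otherwise set $x^{j+1}:=v$ and $T^{j+1}:=E^+$.

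**Step 2.** If $rN\varepsilon_j\le\eta$, output $x^{j+1}$. Otherwise set $j:=j+1$ and go to Step 1.

We call each return from Step 1-2 an *exchange*. Every subproblem after the first has at most $N_2+1$ indices.

### 3.2 Iteration bound

The following proposition shows that each exchange raises the scaled optimal value by an amount depending only on $r$.

**Proposition 3.2.** *Suppose that Assumption A holds. Let $v$ solve $\mathrm{CP}(\varepsilon,E)$, let $\rho$ maximize $L(v,\cdot)$, and let $E^+$ be its support. Put $G:=f(v)/\varepsilon+F_E(v)$. Then the following hold for every $x\in D(E^+)$.*

(i) *$f(x)\ge f(v)-rN\varepsilon$ and $f(x)/\varepsilon+F_{E^+}(x)\ge G$.*

(ii) *If $z(v,t')\notin C$ and $z(x,t')\in\operatorname{int}C$, then*

$$f(x)/\varepsilon+F_{E^+\cup\{t'\}}(x)\ge G+\frac1{70r}.$$

*Proof.* For $s\in[0,1]$ and $t\in E^+$, define

$$x_s:=v+s(x-v),\qquad u_s(t):=\frac{q(x_s,t)}{q(v,t)},\qquad a_t:=\frac{d}{ds}u_s(t)\Big|_{s=0},$$

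and put $B_t(s):=sa_t-\log u_s(t)$. The function $B_t$ is convex with $B_t(0)=B_t'(0)=0$, so it is nonnegative and nondecreasing. Concavity of $p^{1/r}$ gives

$$sa_t\ge r\big(u_s(t)^{1/r}-1\big).\tag{3.3}$$

Optimality of $v$ and Lemma 3.1(iv) give $f(x)-f(v)\ge\varepsilon\sum\rho_ta_t$. Since $a_t\ge-r$ by (3.3), the first inequality of (i) follows. Combining the optimality inequality with (3.2), we obtain

$$f(x)/\varepsilon+L(x,\rho)\ge G+\sum_t\rho_tB_t(1).\tag{3.4}$$

This proves the second inequality of (i).

To prove (ii), write $\|u\|_\rho^2:=\sum_{t\in E^+}\rho_tu(t)^2$. For $g\in W$, $y\in D(E^+)$ and $t\in T$, the Cauchy–Schwarz inequality gives

$$g(t)^2\le w(t)^\top H(y,\rho)^{-1}w(t)\,\big\|g/q(y,\cdot)\big\|_\rho^2.\tag{3.5}$$

Take $y=v$ and $g=q(x_s,\cdot)-q(v,\cdot)$. By (3.1),

$$|u_s(t)-1|\le\|u_s-1\|_\rho\qquad(t\in E^+).\tag{3.6}$$

*Case 1: $\|u_s-1\|_\rho=1/4$ for some $s\in[0,1]$.* By (3.6), $u:=u_s(t)$ lies in $[3/4,5/4]$. Using (3.3) and $\exp(\xi)-1-\xi\ge\frac12\xi^2\exp(-|\xi|)$ with $\xi=(\log u)/r$, we get

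$$B_t(1)\ge B_t(s)\ge r(u^{1/r}-1)-\log u\ge\frac{3(\log u)^2}{8r}\ge\frac{6(u-1)^2}{25r}.$$

Hence $\sum\rho_tB_t(1)\ge3/(200r)>1/(70r)$, and (3.4) gives (ii).

*Case 2: there is no such $s$.* By continuity, $\|u_s-1\|_\rho<1/4$ on $[0,1]$. The segment from $z(v,t')$ to $z(x,t')$ meets the boundary of $C$, so $q(x_s,t')=0$ for some $s$. For this $s$, put $g:=q(x,\cdot)-q(x_s,\cdot)\in W$. Then $g(t')=q(x,t')$, and (3.6) gives

$$\|g/q(x,\cdot)\|_\rho=\|(u_1-u_s)/u_1\|_\rho\le\frac{1/2}{3/4}=\frac23.$$

By (3.5) with $y=x$,

$$w(t')^\top H(x,\rho)^{-1}w(t')\big/q(x,t')^2\ge9/4.$$

Extending $\rho$ by $\rho_{t'}=1$ therefore increases $L(x,\rho)$ by at least $\frac12(\log\frac{13}4-1)>\frac1{70}$. Together with (3.4), this gives (ii). □

To state the bound, choose $R$ and $\kappa$ such that

$$Re-z(x,t)\in C\quad\big((x,t)\in X\times T\big),\qquad\max_T|g|\le\kappa\max_{T^0}|g|\quad(g\in W).$$

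Such constants exist, and the algorithm does not use them. If $T^0$ consists of $N$ points maximizing $|\det(w(t_1),\dots,w(t_N))|$, Cramer's rule shows that $\kappa=N$ is admissible.

**Theorem 3.3.** *Suppose that Assumption A holds and that the compact convex set $X$ contains an optimum $x^*$. Put $J:=\max\{0,\lceil\log_2(rN\Delta/\eta)\rceil\}$. Then Algorithm 1 terminates after $J+1$ outer iterations and at most*

$$70r\Big(2+N\log\kappa+rN\log\frac R\gamma+2rNJ\Big)$$

*exchanges in total. Its output $\bar x$ satisfies*

$$f(\bar x)\le f(x^*)+\eta,\qquad A(t)^\top\bar x-b(t)\in-\gamma e+C\quad(t\in T).$$

*Proof.* Let $x_\gamma$ minimize $f$ over $\{x\in X\mid z(x,t)\in C\ (t\in T)\}$, and put $f_\gamma:=f(x_\gamma)$. To each subproblem solved by the algorithm, assign the value

$$\Psi:=\min_{x\in D(E)}\big\{(f(x)-f_\gamma)/\varepsilon_j+F_E(x)\big\}.$$

Let $v^0$ solve the first subproblem and put $F_0:=F_{T^0}(v^0)$. Initially $\Psi\ge F_0-1$. By Proposition 3.2(ii), each exchange increases $\Psi$ by at least $1/(70r)$.

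At the end of outer iteration $j$ we have $f(v)\ge f_\gamma$. Halving $\varepsilon_j$ adds $(f(x)-f_\gamma)/\varepsilon_j$ to the minimized function. By Proposition 3.2(i), this term is at least $-rN$ on $D(E^+)$, and dropping indices does not lower the minimum. So $\Psi$ decreases by at most $rN$ between outer iterations.

We next bound $\Psi$ from above. Put $\theta:=2^{-j}$ and $\hat x:=(1-\theta)x_\gamma+\theta x^*$. Then $f(\hat x)-f_\gamma\le\varepsilon_j$. Moreover $z(\hat x,t)\in\theta\gamma e+C$, so $q(\hat x,t)\ge(\theta\gamma)^r$ on $T$ by (2.1).

Let $Q_0$ attain the minimum in Lemma 3.1(ii) for $v^0$ and $T^0$. By (2.1), $\|Q_0^{1/2}w(t)\|\le R^r$ on $T^0$. For every unit vector $\xi$, the function $\xi^\top Q_0^{1/2}w(\cdot)$ belongs to $W$. Hence $\|Q_0^{1/2}w(t)\|\le\kappa R^r$ on $T$. The matrix $\kappa^{-2}(\theta\gamma/R)^{2r}Q_0$ is therefore feasible in Lemma 3.1(ii) for $\hat x$ and every $E$. Consequently,

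$$\Psi\le1+F_0+N\log\kappa+rN\log(2^jR/\gamma).$$

Since $j\le J$, these estimates give the stated bound on the number of exchanges. The feasibility assertion is the stopping test of Step 1-2. The objective bound follows from Proposition 3.2(i) with $x=x^*$. □

## 4 Self-concordant barriers for SICP

In this section we suppose that Assumption B holds, and consider the cone

$$K:=\{z\in Z\mid z(t)\in C\text{ for all }t\in T\}.$$

Since $e\in Z$, its interior consists of the $z$ with $z(T)\subset\operatorname{int}C$. By a *$\nu$-barrier* for $K$ we mean a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies

$$|F'''|\le2(F'')^{3/2}\ \text{ along every line},\qquad F(\tau z)=F(z)-\nu\log\tau.$$

Under the Slater condition, $x\mapsto F(A(\cdot)^\top x-b(\cdot))$ is then a self-concordant barrier with parameter $\nu$ for the exact feasible set of (1.1). If this set is bounded and $f$ is linear, a path-following method started near the central path reduces its bound on the optimality gap by a factor $\eta$ in $O(\sqrt\nu\log(1/\eta))$ Newton steps [15].

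Both proofs below use the following notation. Fix $z\in\operatorname{int}K$ and $h\in Z$, and put $q:=p\circ z$. Let $\lambda_i(t)$ be the numbers of Assumption B for $z(t)$ and $h(t)$, and put

$$a:=\sum_i\lambda_i,\qquad S:=\sum_i\lambda_i^2,\qquad S_3:=\sum_i\lambda_i^3.$$

Then $a^2\le rS$, $|S_3|\le S^{3/2}$, and

$$p\circ(z+sh)=q\Big(1+sa+\frac{s^2}2(a^2-S)+\frac{s^3}6(a^3-3aS+2S_3)+\cdots\Big).\tag{4.1}$$

By (2.2), each coefficient in (4.1) belongs to $W$. Primes denote derivatives of $s\mapsto F(z+sh)$ at $s=0$.

### 4.1 Arbitrary index sets

For $g\in\operatorname{int}P$, let

$$\Phi(g):=\log\int_{P^*}\exp(-y(g))\,dy.$$

This is the universal barrier of $P$ [5, 15]. It is smooth, tends to infinity at the boundary of $P$, and satisfies $\Phi(\tau g)=\Phi(g)-N\log\tau$.

We use the following consequence of Borell's lemma [1]. There is an absolute constant $c_0$ such that, if $Y$ is an affine function of a random vector with a log-concave density, then

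$$\|Y\|_j:=(\mathbb E|Y|^j)^{1/j}\le c_0\,j\,\mathbb E|Y|\qquad(j\ge1).\tag{4.2}$$

Moment comparisons of this kind underlie the analysis of $\Phi$ along straight lines [2, 13, 15]. We need to control $\Phi$ along the curves (4.1). For this we use a triangulation, a device also used by Saroglou [19] to prove log-convexity of the volume of convex hulls.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Under Assumption B, put $F(z):=\Phi(p\circ z)$. Then $c\,r\log^2(2r)\,F$ is a $\nu$-barrier for $K$ with*

$$\nu=c\,r^2\log^2(2r)\,N.$$

*Proof.* We have $F(\tau z)=F(z)-rN\log\tau$. The map $z\mapsto p\circ z$ sends the boundary of $K$ into the boundary of $P$, so $F$ tends to infinity there. It remains to prove

$$F''\ge0,\qquad|F'''|\le c_1\sqrt r\log(2r)\,(F'')^{3/2}\tag{4.3}$$

with an absolute constant $c_1$.

Choose increasing determining subsets of $T$ with dense union. The cones generated by their evaluations increase, and their union contains $\operatorname{int}P^*$. By dominated convergence, the corresponding integrals and their derivatives converge at $q$. It therefore suffices to prove (4.3) for finite $T$.

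Triangulate $P^*$ into simplicial cones generated by sets $\{\delta_t\mid t\in\sigma\}$ with $|\sigma|=N$. Then

$$\exp\Phi(g)=\sum_\sigma c_\sigma\prod_{t\in\sigma}g(t)^{-1},\qquad c_\sigma>0.$$

Let $y$ be random with density proportional to $\exp(-y(q))$ on $P^*$, and let $\sigma$ label the cone containing $y$. Conditionally on $\sigma$, we have $y=\sum_{t\in\sigma}\xi_t\delta_t/q(t)$, where the $\xi_t$ are independent exponential variables of mean one. Moreover,

$$F(z+sh)-F(z)=\log\mathbb E\prod_{t\in\sigma}\prod_{i=1}^r(1+s\lambda_i(t))^{-1}.$$

Put $U:=\sum_{t\in\sigma}S(t)$ and $V:=\sum_{t\in\sigma}a(t)-\mathbb E\sum_{t\in\sigma}a(t)$. Differentiation gives

$$F''=\mathbb EU+\mathbb EV^2=:\omega^2,\qquad F'''=-2\,\mathbb E\sum_{t\in\sigma}S_3(t)-3\,\mathbb E(UV)-\mathbb EV^3.$$

In particular $F''\ge0$. With $M:=|V|+\sqrt U$, we have

$$\mathbb EM^2\le2\omega^2,\qquad|F'''|\le2\,\mathbb EM^3.\tag{4.4}$$

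To bound the higher moments of $M$, consider

$$Y_1:=y(qa)-\mathbb E\,y(qa),\qquad Y_2:=y\big(q(a^2-S)\big).$$

By (4.1), these are well-defined affine functions of $y$. The conditional description of $y$ gives

$$\mathbb E(Y_1\mid\sigma)=V,\qquad\mathbb E(Y_1^2\mid\sigma)=V^2+\sum_{t\in\sigma}a(t)^2,\qquad\mathbb E(Y_2\mid\sigma)=\sum_{t\in\sigma}a(t)^2-U.$$

Hence $U\le\mathbb E(Y_1^2+|Y_2|\mid\sigma)$. Since $a^2\le rS$ and $|a^2-S|\le rS$, we also have $\mathbb EY_1^2\le r\omega^2$ and $\mathbb E|Y_2|\le r\omega^2$. The density of $y$ is log-concave, so Jensen's inequality and (4.2) yield, for $j\ge2$,

$$\|M\|_j\le\|Y_1\|_j+\big(\|Y_1\|_j^2+\|Y_2\|_{j/2}\big)^{1/2}\le c_2\,j\sqrt r\,\omega,$$

where $c_2$ is absolute. For $j>3$, Hölder's inequality and (4.4) give

$$\mathbb EM^3\le(\mathbb EM^2)^{\frac{j-3}{j-2}}(\mathbb EM^j)^{\frac1{j-2}}\le2\omega^3\,(c_2\,j\sqrt r)^{1+\frac2{j-2}}.$$

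Take $j=4+\log r$. Then $(c_2j\sqrt r)^{2/(j-2)}$ is bounded by an absolute constant, and (4.3) follows. □

### 4.2 A computable barrier on an interval

The integral $\Phi$ is hard to evaluate in general. Suppose now that $T=[-1,1]$ and that the data are polynomials of degree at most $d\ge1$. Let $W$ consist of all polynomials of degree at most $rd$, so that $N=rd+1$. With $v_j(t):=(1,t,\dots,t^j)^\top$, define the $N\times N$ matrix

$$\Lambda(t):=\begin{cases}\operatorname{diag}\big(v_jv_j^\top,\ (1-t^2)v_{j-1}v_{j-1}^\top\big)&(rd=2j),\\ \operatorname{diag}\big((1+t)v_jv_j^\top,\ (1-t)v_jv_j^\top\big)&(rd=2j+1).\end{cases}$$

For symmetric $Q$, put $(\mathcal LQ)(t):=\operatorname{tr}(Q\Lambda(t))$. The Markov–Lukács theorem states that $P=\{\mathcal LQ\mid Q\succeq0\}$. Following Nesterov [14], let

$$\Phi_1(g):=\min\{-\log\det Q\mid Q\succ0,\ \mathcal LQ=g\}\qquad(g\in\operatorname{int}P).$$

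No nonzero $Q\succeq0$ lies in $\ker\mathcal L$. Hence the minimizer exists, is unique and depends smoothly on $g$, and $\Phi_1$ tends to infinity at the boundary of $P$. Also $\Phi_1(\tau g)=\Phi_1(g)-N\log\tau$.

Evaluating $\Phi_1(p\circ z)$ requires $rd+1$ values of $p$ and one analytic center problem of order $rd+1$. No determinantal representation of $p$ is needed.

**Theorem 4.2.** *Suppose that Assumption B holds, $T=[-1,1]$, and the data are polynomials of degree at most $d$. Put $F(z):=\Phi_1(p\circ z)$. Then $16rF$ is a $16r^2(rd+1)$-barrier for $K$.*

*Proof.* As before, it suffices to prove $F''\ge0$ and $|F'''|\le8\sqrt r\,(F'')^{3/2}$.

Let $Q(s)$ be the minimizer for $p\circ(z+sh)$. Replacing $\Lambda$ by $Q(0)^{1/2}\Lambda Q(0)^{1/2}$ changes $\Phi_1$ by a constant, so we may assume $Q(0)=I$. Write $\langle Q\rangle_t:=(\mathcal LQ)(t)/q(t)$. This functional is nonnegative on positive semidefinite matrices, and $\langle I\rangle_t=1$.

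Optimality of $I$ gives $\operatorname{tr}Q=y(\mathcal LQ)$ for some $y\in W^*$ and all symmetric $Q$. This $y$ is nonnegative on $P$. Hence there are finitely many weights $\rho_t\ge0$ such that

$$\operatorname{tr}Q=\sum_t\rho_t\langle Q\rangle_t\quad\text{for all symmetric }Q.\tag{4.5}$$

Put $G:=Q'(0)$, so that $\langle G\rangle_t=a(t)$. Define $\mu_j(t):=\langle(G-a(t)I)^j\rangle_t$ for $j=2,3$. The function

$$q(\mu_2+S)=\mathcal L(G^2)-q(a^2-S)$$

belongs to $W$ and is nonnegative. It therefore equals $\mathcal LY$ for some $Y\succeq0$. Since $\mathcal L$ maps onto $W$, (4.1) shows that there is a matrix polynomial

$$\tilde Q(s)=I+sG+\tfrac12s^2(G^2-Y)+\tfrac16s^3B+\cdots$$

with $\mathcal L\tilde Q(s)=p\circ(z+sh)$. Here $\langle B\rangle_t=a^3-3aS+2S_3$.

The difference $\tilde Q(s)-Q(s)$ is $O(s^2)$ and lies in $\ker\mathcal L$. By optimality, $Q(s)^{-1}$ is orthogonal to this kernel. Thus $F(z+sh)=-\log\det\tilde Q(s)+O(s^4)$. Expanding, and using (4.5) and $\langle G^3\rangle_t=a^3+3a\mu_2+\mu_3$, we obtain

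$$F''=\operatorname{tr}Y=\sum_t\rho_t(\mu_2+S)=:\omega^2,$$

$$F'''=\operatorname{tr}G^3-3\operatorname{tr}(GY)-\operatorname{tr}B=\sum_t\rho_t\big\{\mu_3-2S_3+3a(\mu_2+S)\big\}-3\operatorname{tr}(GY).$$

The operator norm of $G$ satisfies $\|G\|^2\le\operatorname{tr}G^2=\sum\rho_t(\mu_2+a^2)\le r\omega^2$. Also $S(t)\le\langle Y\rangle_t\le\omega^2$. Consequently,

$$|a|\le\sqrt r\,\omega,\qquad|\mu_3|\le2\sqrt r\,\omega\mu_2,\qquad|S_3|\le\omega S,\qquad|\operatorname{tr}(GY)|\le\sqrt r\,\omega^3.$$

These inequalities give $|F'''|\le(2+3+3)\sqrt r\,\omega^3$. □

## 5 Lower bounds

One might hope to replace $\binom{k+r-1}{r}$ by a polynomial in $k$ and $r$. For the cone of positive semidefinite matrices of order $r$ this is possible, because $\dim Z\le kr(r+1)/2$. We show that it is impossible for hyperbolicity cones, and that the resulting bound on the number of KKT indices is exact to within one.

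**Theorem 5.1.** *Let $r\ge2$, $k\ge3$ and $N_0:=\binom{k+r-1}{r}-1$. There is a solvable SICP with a linear objective, satisfying Assumption B with degree $r$ and the Slater condition, whose data and the constant function span a space of dimension at most $k$, and which has the following properties.*

(i) *Every relaxation with fewer than $N_0$ indices is unbounded below. In particular, (2.3) requires at least $N_0$ indices at every optimum.*

(ii) *Every self-concordant barrier for the feasible set has parameter at least $N_0$.*

*Proof.* Let $g_1,\dots,g_{m-k}$ be all monomials of degree $r-1$ in $u\in\mathbb R^k$; this defines $m$. Write $\zeta=(u,v)\in\mathbb R^k\times\mathbb R^{m-k}$, let $e$ be the first unit vector, and put $\bar\zeta:=(\zeta_2,\dots,\zeta_m)$. Consider

$$\bar p(\zeta):=\zeta_1^{\,r-2\lfloor r/2\rfloor}\prod_{j=1}^{\lfloor r/2\rfloor}\big(\zeta_1^2-j^{-2}\|\bar\zeta\|^2\big).$$

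For every unit vector $\zeta\perp e$, the polynomial $s\mapsto\bar p(\zeta+se)$ has $r$ distinct real roots. By compactness, this property survives small perturbations of $\bar p$, as observed by Nuij [16]. Since $k\ge3$, a generic form of degree $r$ in $u$ is irreducible over $\mathbb C$. We can therefore choose a small form $g_0$ of degree $r$ and a small $\beta>0$ such that

$$p(u,v):=\bar p(u,v)+g_0(u)+\beta\sum_{j=1}^{m-k}v_jg_j(u)$$

has the same root property and $p(u,0)$ is irreducible. Let $C$ be its closed hyperbolicity cone. Since the roots are distinct and $r\ge2$, this cone contains no line.

Let $C_0:=\{u\mid(u,0)\in C\}$, choose $c\in\operatorname{int}C_0^*$, and let $T_0$ be the intersection of the boundary of $C_0$ with $\{c^\top u=1\}$. This boundary is a $(k-1)$-dimensional subset of the irreducible hypersurface $p(u,0)=0$. So a form of degree $r$ that vanishes on $T_0$ is a scalar multiple of $p(u,0)$. The forms of degree $r$ thus restrict to a space of dimension $N_0$ on $T_0$. Choose a set $T\subset T_0$ of $N_0$ points on which they take arbitrary values.

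For $x\in\mathbb R^{m\times k}$, put $s_t(x):=\nabla p(t,0)^\top xt$, and consider

$$\text{Minimize }\sum_{t\in T}s_t(x)\quad\text{subject to }\ xt\in C\ \text{ for all }t\in T.$$

The data and the constant $1=c^\top t$ are linear in $t$, and $ec^\top$ is a Slater point. By (2.1), each $s_t$ is nonnegative on the feasible set. The matrix $x^*$ defined by $x^*t=(t,0)$ is feasible and has $s_t(x^*)=rp(t,0)=0$, so it is optimal.

As $x$ varies, the functions $t\mapsto s_t(x)$ include every $\beta g_j(t)t_i$. Hence $x\mapsto(s_t(x))_{t\in T}$ maps onto $\mathbb R^T$. In particular $\nabla p(t,0)\ne0$, so $C$ coincides with $\{p\ge0\}$ near $(t,0)$. It follows that

$$s_t(h)>0\ \Longrightarrow\ (x^*+\tau h)t\in\operatorname{int}C\ \text{ for all small }\tau>0.\tag{5.1}$$

(i) Suppose that $t_0$ is omitted. Choose $h$ with $s_t(h)=1$ for $t\ne t_0$ and $s_{t_0}(h)=-N_0$. By (5.1), $x^*+\tau h$ is feasible for the relaxation, and its objective value is $-\tau$. Its positive multiples show that the relaxation is unbounded. Conditions (2.3) would imply optimality for the relaxation defined by their indices, so they must use all of $T$.

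(ii) Fix $\theta>0$. For each $t$, choose $h_t$ with $s_t(h_t)=1+\theta$ and $s_{t'}(h_t)=\theta$ for $t'\ne t$. For small $\tau$, the points $x_t:=x^*+\tau h_t$ and their sum $x$ are strictly feasible.

Let $F$ be a barrier with parameter $\nu$, and let $\|\cdot\|_x$ be its Hessian norm at $x$. We use three standard facts [15, Chapter 2]:

- $-DF(x)[x]\le\nu$, because $0$ is feasible;
- $\|x_t\|_x\le-DF(x)[x_t]$, because $x_t$ is a recession direction;
- $s_t(x_t)\le\|x_t\|_x\,s_t(x)$, because the unit Dikin ellipsoid at $x$ is feasible.

Together they give

$$\nu\ge\sum_{t\in T}\frac{s_t(x_t)}{s_t(x)}=\frac{N_0(1+\theta)}{1+N_0\theta}.$$

Letting $\theta\to0$ completes the proof. □

A factor $r$ is also unavoidable in Theorem 4.1. If $C=\mathbb R^r_+$, $T$ has $N$ points, and $Z$ contains all functions $T\to\mathbb R^r$, then $K=\mathbb R_+^{rN}$. Every barrier for this cone has parameter at least $rN$ [15]. Thus Theorem 4.1 is within a factor $O(r\log^2(2r))$ of the best possible bound in terms of $r$ and $N$.

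## 6 Concluding remarks

For SICPs over hyperbolicity cones, we have bounded the number of KKT indices, the number of exchanges per digit of accuracy, and the barrier parameter in terms of $r$ and $N$. The first two bounds need only a log-concave defining form. In terms of $r\ge2$ and $k\ge3$, the worst-case number of KKT indices is determined to within one, and the worst-case barrier parameter to within a factor $O(r^2\log^2(2r))$.

We have not tested the methods numerically. Algorithm 1 still requires a global search for a violated index, and the barrier of Theorem 4.1 is not claimed to be efficiently computable. We do not know whether the barrier parameter can be reduced to $O(rN)$, or whether the exchange bound can be attained with only $N+1$ indices in each subproblem.
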